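\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[hmargin=2.5cm,bmargin=2.5cm,tmargin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\node}{\Sigma(A,B,C,\mathbf G)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Rg}{Rg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
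\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[BIBO stability, pure delays and a logarithmic bound]
{BIBO Stability of Exactly Controllable and Observable Systems with Finitely Many Outputs: Pure Delays and a Sharp Logarithmic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a stable, minimal continuous-time system with $n$ states, $m$ outputs and smallest Hankel singular value $\sigma_n$ has bounded-input bounded-output (BIBO) gain at least $\sigma_n\log(n+1)/(70\sqrt m)$ with respect to Hilbert norms. For $m\le\log(n+1)$ this is optimal up to the constant. The bound follows from an inequality for Hankel singular values that contains Littlewood's $L^1$-estimate for exponential sums. We then consider BIBO stable system nodes with a Hilbert input space and finitely many outputs that are exactly $L^2$-controllable and exactly $L^2$-observable. We show that either the impulse response has an atom at a positive time, or the state space is finite-dimensional and obeys the logarithmic bound. If exact observability holds in arbitrarily short time, only the second case occurs.
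\end{abstract}

\maketitle

\section{Introduction}

Consider a controllable and observable system
\begin{equation}\label{eq:system}
    \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,
\end{equation}
with $n$ states. Its bounded-input bounded-output (BIBO) gain $\gamma$ is the best constant in the estimate $\norm{y}_\infty\le\gamma\norm{u}_\infty$. The gain is finite exactly when $A$ is Hurwitz. In that case the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n>0$ measure how controllable and observable the system is, and for $D=0$ one has
\begin{equation}\label{eq:classical}
    \sigma_1\le\gamma\le 2(\sigma_1+\dots+\sigma_n);
\end{equation}
see \cite{GCP}, and also \cite{AN,BD}. We do not know of an earlier general lower bound that grows with $n$.

For infinite-dimensional system nodes, Schwenninger, Wierzba and Zwart \cite{SWZ} characterised BIBO stability in the case of finitely many inputs and outputs, and found an exponentially stable system that is not BIBO stable. Sufficient conditions for one-dimensional hyperbolic systems are given in \cite{SW}. Arora and Wierzba \cite{AW} recently examined how much of the finite-dimensional theory survives in infinite dimensions. They showed that BIBO stability implies exponential stability under suitable null-controllability and final observability assumptions, but not under approximate ones.

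This leaves open which exactly controllable and observable systems can be BIBO stable at all. Finite-dimensional systems and the delay line are the obvious examples. We show that, with finitely many outputs, one of these two mechanisms is always present, and we determine how large the dimension can be when there is no delay.

\subsection{Contributions}

In the following summary the input space is a Hilbert space and the output space is $\bbC^m$ with the Euclidean norm.

\begin{enumerate}[\upshape (1)]
\item {\bf A lower bound for the BIBO gain} (Section~\ref{sec:lower}).
Every stable, controllable and observable system \eqref{eq:system} satisfies
\[
    \sigma_n\log(n+1)\le\sum_{k=1}^n\frac{\sigma_k^2}{\sigma_k+\dots+\sigma_n}\le 70\sqrt m\,\gamma
\]
(Theorem~\ref{thm:lower}). Nothing is assumed about the separation, multiplicity or damping of the poles. For $m\le\log(n+1)$, the smallest possible value of $\gamma/\sigma_n$ is of order $\log(n+1)/\sqrt m$ (Example~\ref{ex:sharp}).

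\item {\bf Hankel operators with closed range} (Section~\ref{sec:closed}).
If the kernel of such an operator is a measure of bounded variation without atoms, then the operator has finite rank (Theorem~\ref{thm:measure}). Singular continuous kernels are included.

\item {\bf A dichotomy for system nodes} (Section~\ref{sec:nodes}).
Let a BIBO stable system node with state space $X$ and impulse response $h$ be exactly $L^2$-controllable and exactly $L^2$-observable in finite time, with costs $K_c$ and $K_o$. Then
\[
    \sum_{t>0}\norm{h(\{t\})}\ge\frac1{K_cK_o}
    \qquad\text{or}\qquad
    \dim X<\exp\bigl(70\sqrt m\,K_cK_o\,\gamma\bigr)
\]
(Theorem~\ref{thm:main}). This has two consequences.
\begin{enumerate}[\upshape (a)]
\item An infinite-dimensional system that is exactly $L^2$-controllable, and exactly $L^2$-observable in arbitrarily short time, is never BIBO stable, however fast its semigroup decays (Corollary~\ref{cor:short}).
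\item Finite-dimensional approximations of growing order with a fixed number of outputs cannot keep their control cost, observation cost and BIBO gain bounded simultaneously (Corollary~\ref{cor:approx}).
\end{enumerate}
\end{enumerate}

The closest earlier results belong to harmonic analysis. For simple poles in $-1+i\bbZ$ with unit residues, (1) reduces to Littlewood's conjecture, proved by Konyagin \cite{Kon} and by McGehee, Pigno and Smith \cite{MPS}. Extensions to real frequencies, which correspond to simple poles on one vertical line, are in \cite{HL,Naz,JKS}. We use the construction of \cite{MPS}, which combines a sequence of test functions into a single bounded function. What is new is that the frequency blocks are defined by a balanced realisation, and that all estimates are made in the dilation-invariant space $L^2(\bbR,\mathrm dt/\abs t)$. This allows poles on arbitrarily many time scales. The proof of (2) adapts Helson's argument for idempotent measures \cite{Hel}, \cite[Chapter~3]{Rud}; see \cite{RW} for related results on continuous measures. A gap in the singular values of the Hankel operator takes the place of a gap in the values of the Fourier transform.

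\subsection{Notation}

Let $\bbR_+=[0,\infty)$. Throughout, $U$ and $Y$ are complex Hilbert spaces, and $\HS$ is the Hilbert space of Hilbert--Schmidt operators from $U$ to $Y$. For operators, $\norm\cdot$ is the operator norm and $\norm\cdot_{\HS}$ the Hilbert--Schmidt norm. The variation $\abs\nu$ of an $\HS$-valued measure is taken with respect to $\norm\cdot_{\HS}$. If it is finite, then $\mathrm d\nu=a\dx\abs\nu$ with $\norm a_{\HS}=1$, because Hilbert spaces have the Radon--Nikod\'ym property. We write $\widehat\nu(\omega)=\int e^{-i\omega t}\dx\nu(t)$, and likewise for functions. The \emph{spectrum} of a function is the support of its Fourier transform. Functions on $\bbR_+$ are extended by zero to $\bbR$. The symbol $\lesssim$ hides absolute constants only, and
\[
    \norm f_*\coloneqq\Bigl(\int_\bbR\norm{f(t)}^2\,\frac{\mathrm dt}{\abs t}\Bigr)^{1/2}.
\]

\subsection{System nodes, impulse responses and Hankel operators}

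A \emph{system node} $\node$ on $(U,X,Y)$ consists of the generator $A$ of a $C_0$-semigroup $\bbT$ on a Banach space $X$, operators $B\in\calL(U,X_{-1})$ and $C\in\calL(X_1,Y)$, and a transfer function $\mathbf G$. Here $X_1$ is the domain of $A$ and $X_{-1}$ is the extrapolation space. We use the following facts from \cite[Section~4.7]{Sta}. Each $u\in\mathrm C_c^\infty((0,\infty);U)$ has a unique classical solution with $x(0)=0$, whose state is
\[
    x(t)=\Phi_tu\coloneqq\int_0^t\bbT_{-1}(t-s)Bu(s)\dx s .
\]
The output $y$ is continuous and depends on $u$ in a linear, causal and time-invariant way. If $u$ vanishes on $[T,\infty)$, then $x(T)\in X_1$ and $y(T+t)=C\bbT(t)x(T)$ for $t\ge0$.

\begin{definition}
The node is \emph{BIBO stable} if there is $\gamma\ge0$ such that $\sup_{[0,t]}\norm y\le\gamma\sup_{[0,t]}\norm u$ for all these solutions and all $t>0$. The least such $\gamma$ is its \emph{gain}.
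\end{definition}

Since $Y$ is reflexive, admitting all locally bounded measurable inputs gives the same notion and the same gain \cite[Theorem~2.8]{AW}. For finite-dimensional $U$, the existence of the measure in the next lemma is contained in \cite[Proposition~3.8]{SWZ}.

\begin{lemma}\label{lem:impulse}
Let $\node$ be BIBO stable with gain $\gamma$, and let $\dim Y=m<\infty$. Then there is a unique $\HS$-valued measure $h$ of bounded variation on $\bbR_+$, the \emph{impulse response}, such that $y=h*u$ for all $u\in\mathrm C_c^\infty((0,\infty);U)$. It satisfies $\abs h(\bbR_+)\le\sqrt{3m}\,\gamma$.
\end{lemma}

\begin{proof}
For $u\in\mathrm C_c^\infty(\bbR;U)$ and large $T$, let $Su$ be the output at time $T$ for the input $u(T-\cdot)$. It does not depend on $T$, and $\norm{Su}\le\gamma\sup_{\bbR_+}\norm u$. Hence $S$ induces an operator $\mathrm C_0(\bbR_+;U)\to Y$ of norm at most $\gamma$.

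Let $y_1,\dots,y_m$ be an orthonormal basis of $Y$. By Singer's theorem \cite{Hen}, the dual of $\mathrm C_0(\bbR_+;U)$ is isometrically the space of $U'$-valued measures of bounded variation. So there are a finite positive measure $\lambda$ and $a_i\in L^1(\lambda;U)$ with $\ip{Su}{y_i}=\int\ip u{a_i}\dx\lambda$, and
\[
    \int\Bigl\lVert\sum_i\varepsilon_ia_i\Bigr\rVert\dx\lambda\le\sqrt m\,\gamma
    \qquad\text{for all }\varepsilon_i\in\{-1,1\}.
\]
Put $a(t)v=\sum_i\ip v{a_i(t)}y_i$ and $\mathrm dh=a\dx\lambda$. Then $y=h*u$, and this identity determines $h$. For independent random signs, $Z=\norm{\sum_i\varepsilon_ia_i(t)}$ satisfies $\mathbb EZ^2=\norm{a(t)}_{\HS}^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. H\"older's inequality gives $\norm{a(t)}_{\HS}\le\sqrt3\,\mathbb EZ$, and it remains to integrate.
\end{proof}

The \emph{Hankel operator} $\Gamma_\nu\colon L^2(\bbR_+;U)\to L^2(\bbR_+;Y)$ of an $\HS$-valued measure $\nu$ of bounded variation on $\bbR$ is
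\[
    (\Gamma_\nu u)(t)=\int\nu(\mathrm dr)\,u(r-t),\qquad t>0.
\]
It depends only on the restriction of $\nu$ to $(0,\infty)$. It is obtained by reflecting $u$, applying the Fourier multiplier $\widehat\nu$, and restricting to $\bbR_+$. In particular, $\norm{\Gamma_\nu}\le\sup\norm{\widehat\nu}\le\abs\nu(\bbR)$.

We call $(A,B,C)$ a \emph{stable minimal triple of order $n$} if $A\in\bbC^{n\times n}$ is Hurwitz, $B\in\calL(U,\bbC^n)$, $C\in\calL(\bbC^n,Y)$, and the Gramians
\[
    P=\int_0^\infty e^{tA}BB^*e^{tA^*}\dx t,\qquad Q=\int_0^\infty e^{tA^*}C^*Ce^{tA}\dx t
\]
are invertible. The Hankel operator of $Ce^{tA}B\dx t$ then has rank $n$. Its nonzero singular values $\sigma_1\ge\dots\ge\sigma_n$ are those of $Q^{1/2}P^{1/2}$. After a change of basis, the triple is \emph{balanced}, that is, $P=Q=\diag(\sigma_1,\dots,\sigma_n)$; see \cite{Par}.

\section{Lower bounds for the BIBO gain in terms of Hankel singular values}\label{sec:lower}

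The following result complements \eqref{eq:classical} from below.

\begin{theorem}\label{thm:lower}
Let $(A,B,C)$ be a stable minimal triple of order $n\ge1$. Then
\begin{equation}\label{eq:lower}
    \sigma_n\log(n+1)
    \le\sum_{k=1}^n\frac{\sigma_{n+1-k}}k
    \le\sum_{k=1}^n\frac{\sigma_k^2}{\sigma_k+\dots+\sigma_n}
    \le40\int_0^\infty\norm{Ce^{tA}B}_{\HS}\dx t .
\end{equation}
If $\dim Y=m<\infty$, then the right-hand side is at most $70\sqrt m\,\gamma$, where $\gamma$ is the gain of \eqref{eq:system} for any $D\in\calL(U,Y)$.
\end{theorem}

The proof uses three lemmas. Assume that the triple is balanced, and put
\[
    h(t)=Ce^{tA}B\quad(t\ge0),\qquad M=\int_0^\infty\norm{h(t)}_{\HS}\dx t,\qquad R(\omega)=(i\omega-A)^{-1}.
\]
With the standard basis $(e_k)$ of $\bbC^n$, define positive measures on $\bbR$ by
\[
    \mu_k(I)=\frac1{4\pi}\int_I\bigl(\norm{CR(\omega)e_k}^2+\norm{B^*R(\omega)^*e_k}^2\bigr)\dx\omega,
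    \qquad
    V=\sum_{k=1}^n\mu_k,\qquad E=\sum_{k=1}^n\sigma_k\mu_k .
\]
By Plancherel's theorem, $\mu_k(\bbR)=\sigma_k$. The measure $V$ dominates the variation of the frequency response, and $E$ distributes the squared Hilbert--Schmidt norm of the Hankel operator over the frequencies.

\begin{lemma}\label{lem:VE}
For every interval $I\subseteq\bbR$,
\begin{equation}\label{eq:VE}
    \frac1{2\pi}\int_I\norm{CR(\omega)^2B}_{\HS}\dx\omega\le V(I),
    \qquad
    \frac1{2\pi}\int_I\int_0^\infty\norm{Ce^{sA}R(\omega)B}_{\HS}^2\dx s\dx\omega=E(I).
\end{equation}
If $F\in L^2(\bbR;\HS)$ has spectrum in $(-\infty,b]$ and $F(t)/t$ is integrable, then
\begin{equation}\label{eq:onesided}
    \Bigl\lvert\int_0^\infty\ip{h(t)}{F(t)}\dx t\Bigr\rvert
    \le V((-\infty,b])\int_\bbR\norm{F(t)}_{\HS}\frac{\mathrm dt}{\abs t}.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R(\omega)$. The operator $CR^2B$ is the sum of the operators $(CRe_k)(B^*R^*e_k)^*$, each of rank at most one. Hence $\norm{CR^2B}_{\HS}\le\sum_k\norm{CRe_k}\norm{B^*R^*e_k}$, which gives the first assertion. As $R$ commutes with $e^{sA}$, the inner integral in the second assertion equals both
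\[
    \tr(B^*R^*QRB)=\sum_k\sigma_k\norm{B^*R^*e_k}^2
    \quad\text{and}\quad
    \tr(CRPR^*C^*)=\sum_k\sigma_k\norm{CRe_k}^2 .
\]
Averaging these expressions proves \eqref{eq:VE}.

Let $W(t)=F(t)/t$. The function $\widehat W$ is continuous and vanishes at infinity, and its distributional derivative $-i\widehat F$ vanishes on $(b,\infty)$. So $\widehat W=0$ on $[b,\infty)$. The Fourier transform of $th(t)$ is the integrable function $CR^2B$. Therefore
\[
    \int_0^\infty\ip hF\dx t=\int_\bbR\ip{th(t)}{W(t)}\dx t
    =\frac1{2\pi}\int_{-\infty}^b\ip{CR(\omega)^2B}{\widehat W(\omega)}\dx\omega,
\]
and \eqref{eq:onesided} follows from \eqref{eq:VE}.
\end{proof}

Next we attach a test function to each frequency interval.

\begin{lemma}\label{lem:test}
For each bounded interval $I=(a,b]$ there is $f\in L^2(\bbR;\HS)$ with spectrum in $(-\infty,b]$ such that
\[
    \norm f_\infty\le V(I)+M,\qquad
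    \norm f_*\le E(I)^{1/2}+M,\qquad
    \re\int_0^\infty\ip hf\dx t\ge E(I)-M^2 .
\]
\end{lemma}

\begin{proof}
Let $K(x)=\frac1{2\pi}\int_Ie^{i\omega x}\dx\omega$, so that $xK(x)=(e^{ibx}-e^{iax})/(2\pi i)$ has modulus at most $1/\pi$. For $t\in\bbR$, define
\begin{equation}\label{eq:f}
    f(t)=\int_0^\infty K(t-v)\,v\,h(v)\dx v+\int_0^\infty(t-v)K(t-v)\,\frac v{v+it}\,h(v)\dx v .
\end{equation}

\emph{Step 1: Spectrum and supremum norm.}
The first term in \eqref{eq:f} equals $\frac1{2\pi}\int_Ie^{i\omega t}CR(\omega)^2B\dx\omega$. It lies in $L^2$, has spectrum in $[a,b]$, and is bounded by $V(I)$. The second term is bounded by $M/\pi$. For fixed $v>0$, the function
\[
    t\mapsto\frac v{v+it}=v\int_{-\infty}^0e^{v\xi}e^{i\xi t}\dx\xi
\]
has spectrum in $(-\infty,0]$ and $L^2$-norm $\sqrt{\pi v}$. Since $h$ decays exponentially, the second term is an $L^2$-valued Bochner integral of functions with spectrum in $(-\infty,b]$.

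\emph{Step 2: A comparison function.}
With $t_+=\max\{t,0\}$, put
\[
    f_0(t)=\int_0^\infty K(t-v)\min\{t_+,v\}\,h(v)\dx v .
\]
Subtracting the kernels gives
\[
    f(t)-f_0(t)=\int_0^\infty(t-v)K(t-v)\,q(t/v)\,h(v)\dx v,
    \qquad
    q(x)=\frac1{1+ix}\cdot
    \begin{cases}
        1,&x>1,\\
        -ix,&0\le x\le1,\\
        (1+i)x/(x-1),&x<0.
    \end{cases}
\]
We have $\abs{q(x)}\le\sqrt2\min\{\abs x,\abs x^{-1}\}$. Hence $\norm q_\infty\le2$, and $\norm{q(\cdot/v)}_*=\norm q_*\le2$ for all $v>0$. By Minkowski's inequality,
\begin{equation}\label{eq:compare}
    \norm{f-f_0}_\infty\le M,\qquad\norm{f-f_0}_*\le M .
\end{equation}

\emph{Step 3: Estimates for $f_0$.}
For $s>0$, let $h_s(r)=h(s+r)$ for $r\ge0$ and $h_s(r)=0$ for $r<0$. Then $\widehat{h_s}(\omega)=Ce^{sA}R(\omega)B$. The orthogonal projection of $h_s$ onto the functions with spectrum in $[a,b]$ is
\[
    z_s(r)=(K*h_s)(r)=\int_s^\infty K(s+r-v)h(v)\dx v .
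\]
By \eqref{eq:VE}, $\int_0^\infty\norm{z_s}_{L^2(\bbR)}^2\dx s=E(I)$. Fubini's theorem gives $f_0(t)=\int_0^tz_s(t-s)\dx s$ for $t>0$, and $f_0(t)=0$ for $t\le0$. The Cauchy--Schwarz inequality therefore yields
\[
    \norm{f_0}_*^2\le\int_0^\infty\int_0^t\norm{z_s(t-s)}_{\HS}^2\dx s\dx t\le E(I).
\]
Moreover,
\[
    \int_0^\infty\ip h{f_0}\dx t=\int_0^\infty\ip{h_s}{z_s}_{L^2(\bbR)}\dx s=E(I).
\]
Together with \eqref{eq:compare}, this proves the two remaining estimates.
\end{proof}

The Hilbert transform is not bounded with respect to $\norm\cdot_*$, but its restriction to even functions is. We need this in the following form.

\begin{lemma}\label{lem:conjugate}
Let $w\in L^2(\bbR)$ be real-valued and even with $\norm w_*<\infty$. Then there is $g\in L^2(\bbR)$ with spectrum in $(-\infty,0]$ such that $\re g=w$ and $\norm g_*\le\sqrt2\,\norm w_*$.
\end{lemma}

\begin{proof}
Take $g=w-iHw$, where $H$ is the Hilbert transform. It suffices to show $\norm{Hw}_*\le\norm w_*$. By density in $L^2(\bbR,(1+\abs t^{-1})\dx t)$ and Fatou's lemma, we may assume that $w\in\mathrm C_c^\infty(\bbR\setminus\{0\})$. Then $Hw$ is odd, and for $t=e^x$,
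\[
    Hw(t)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{2t\,w(s)}{t^2-s^2}\dx s
    =\frac1\pi\,\mathrm{p.v.}\!\int_\bbR\frac{w(e^y)}{\sinh(x-y)}\dx y .
\]
This convolution has the symbol $-i\tanh(\pi\xi/2)$, so it is a contraction on $L^2(\bbR,\mathrm dx)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $T_k=\sigma_k+\dots+\sigma_n$ and $T_{n+1}=0$. The first two inequalities in \eqref{eq:lower} hold because $\sum_{k\le n}1/k\ge\log(n+1)$ and $T_k\le(n+1-k)\sigma_k$. The assertion about $\gamma$ follows from Lemma~\ref{lem:impulse}, as $40\sqrt3<70$. For the third inequality we may assume by homogeneity that $M=1$. Then $\sigma_1\le1$. Since $\sum_k\sigma_k^2/T_k\le T_1$, we may also assume that $T_1>1$.

\emph{Step 1: Frequency blocks.}
Set $V_j=100^j$ for $j\in\bbZ$, and let $J\ge0$ be the largest integer with $V_0+\dots+V_J<T_1$. The measure $V$ has no atoms and total mass $T_1$. Hence there are real numbers $b_0<\dots<b_J$ such that $I_0=(-\infty,b_0]$ and $I_j=(b_{j-1},b_j]$ satisfy $V(I_j)=V_j$. Put
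\[
    a_j=\frac{E(I_j)}{V_j},\qquad S=\sum_{j=1}^Ja_j .
\]
We claim that $S\le6$. For $1\le j\le J$, let $\varphi_j$ be the function of Lemma~\ref{lem:test} for $I_j$, divided by $V_j$. With $p_j=a_j^{1/2}+V_j^{-1/2}$, we have
\begin{equation}\label{eq:phi}
    \norm{\varphi_j}_\infty\le1.01,\qquad
    \norm{\varphi_j}_*\le p_jV_j^{-1/2},\qquad
    \re\int_0^\infty\ip h{\varphi_j}\dx t\ge a_j-V_j^{-1},
\end{equation}
and $\sum_jp_j^2\le2S+2/99$.

\emph{Step 2: The construction of McGehee, Pigno and Smith.}
Apply Lemma~\ref{lem:conjugate} to
\[
    w_j(t)=\max\{\norm{\varphi_j(t)}_{\HS},\norm{\varphi_j(-t)}_{\HS}\}.
\]
This gives $g_j$ with $\re g_j=w_j$ and $\norm{g_j}_*\le2\norm{\varphi_j}_*$. Define
\[
    G_j=\sum_{l=j+1}^Jg_l,\qquad F=\sum_{j=1}^Je^{-G_j}\varphi_j .
\]
Fix $t$ and put $x_j=\re G_j(t)\ge0$. Then $x_{j-1}-x_j=w_j(t)\le1.01$, so
\begin{equation}\label{eq:F}
    \norm{F(t)}_{\HS}\le\sum_{j=1}^J(x_{j-1}-x_j)e^{-x_j}
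    \le e^{1.01}\sum_{j=1}^J\int_{x_j}^{x_{j-1}}e^{-x}\dx x\le e^{1.01}.
\end{equation}

The function $G_j$ belongs to the Hardy space $H^2$ of the lower half-plane. Its real part is nonnegative there, by the Poisson representation. Hence $e^{-G_j}$ is bounded and analytic in that half-plane, and $(e^{-G_j}-1)\varphi_j\in L^2$ has spectrum in $(-\infty,b_j]$. Also $\abs{e^{-G_j}-1}\le\abs{G_j}$. From \eqref{eq:onesided}, the Cauchy--Schwarz inequality and \eqref{eq:phi}, we obtain
\[
    \Bigl\lvert\int_0^\infty\ip h{(e^{-G_j}-1)\varphi_j}\dx t\Bigr\rvert
    \le\frac{100}{99}V_j\norm{\varphi_j}_*\norm{G_j}_*
    \le\frac{200}{99}\sum_{l=j+1}^J10^{-(l-j)}p_jp_l .
\]
The sum of these errors over $j$ is at most $\frac{200}{99}\cdot\frac19\sum_jp_j^2\le\frac S2+\frac1{198}$. Since $M=1$, \eqref{eq:phi} and \eqref{eq:F} now give
\[
    e^{1.01}\ge\re\int_0^\infty\ip hF\dx t\ge S-\frac1{99}-\frac S2-\frac1{198}.
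\]
Thus $S\le6$.

\emph{Step 3: Return to the singular values.}
Define a nondecreasing function $s\colon(0,T_1]\to(0,1]$ by $s(x)=\sigma_k$ for $x\in(T_{k+1},T_k]$. Let $1\le j\le J$ and choose $k$ with $V_{j-1}\in(T_{k+1},T_k]$. As $\mu_l(I_j)\le\sigma_l$ for each $l$,
\[
    E(I_j)\ge\sigma_k\sum_{l\le k}\mu_l(I_j)\ge\sigma_k(V_j-T_{k+1})\ge0.99\,s(V_{j-1})V_j .
\]
Hence $s(V_{j-1})\le a_j/0.99$. Maximality of $J$ gives $T_1\le2V_{J+1}$. The interval $(T_{k+1},T_k]$ has length $\sigma_k$, and on it $\sigma_k/T_k\le\min\{1,s(x)/x\}$. Consequently,
\begin{align*}
    \sum_{k=1}^n\frac{\sigma_k^2}{T_k}
    &\le\int_0^{T_1}\min\Bigl\{1,\frac{s(x)}x\Bigr\}\dx x
    \le1+\sum_{j=2}^Js(V_{j-1})\int_{V_{j-2}}^{V_{j-1}}\frac{\mathrm dx}x+\int_{V_{J-1}}^{2V_{J+1}}\frac{\mathrm dx}x\\
    &\le1+\frac6{0.99}\log100+\log(2\cdot10^4)<40 .\qedhere
\end{align*}
\end{proof}

\begin{remark}\label{rem:littlewood}
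Let $\Lambda\subset\bbZ$ have $n$ elements. Take $U=\bbC$, $A=\diag(-1+ik)_{k\in\Lambda}$, $B=(1,\dots,1)^\top$ and $Ce_k=c_k\in Y\setminus\{0\}$. Parseval's identity on $[0,2\pi]$ gives $P\ge2\pi e^{-4\pi}$ and $Q\ge2\pi e^{-4\pi}\min_k\norm{c_k}^2$. Hence
\begin{equation}\label{eq:diag}
    \sigma_n\ge2\pi e^{-4\pi}\min_k\norm{c_k},\qquad h(t)=e^{-t}\sum_{k\in\Lambda}c_ke^{ikt}.
\end{equation}
For $Y=\bbC$ and $c_k=1$, Theorem~\ref{thm:lower} thus becomes Littlewood's estimate $\log n\lesssim\int_0^{2\pi}\abs{\sum_{k\in\Lambda}e^{ikt}}\dx t$.
\end{remark}

Both the logarithm and the factor $\sqrt m$ in Theorem~\ref{thm:lower} are of the right order.

\begin{example}[Sharpness in the number of states and outputs]\label{ex:sharp}
Let $1\le m\le\log(n+1)$. Let $\Delta_0$ be the indicator function of $\{1\}\subset\bbZ$. For $l\ge1$, let $\Delta_l$ vanish outside $(2^{l-1},2^{l+1})$, equal $1$ at $2^l$, and be affine on $[2^{l-1},2^l]$ and on $[2^l,2^{l+1}]$. For $l\geq1$, the trigonometric polynomial with coefficients $\Delta_l(k)$ is a sum of two modulated Fej\'er kernels with weights $1$ and $\frac12$. So all these polynomials have $L^1(0,2\pi)$-norm $\lesssim1$. By convolution, the same is true for the coefficient sequences
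\[
    k\mapsto\Delta_l(k)\,\Delta_{l'}(n+1-k),\qquad l,l'\ge0 .
\]
These sequences are nonnegative, their sum is the indicator function of $\{1,\dots,n\}$, and at most four of them are nonzero at any $k$. Only $\lesssim\log(n+1)$ of them are not identically zero, because one of $k$ and $n+1-k$ lies in $[(n+1)/2,n]$.

Divide the nonzero sequences into $m$ groups, each of size $\lesssim\log(n+1)/m$, and let $\chi_j$ be the sum of the $j$th group. Use the system of Remark~\ref{rem:littlewood} with $\Lambda=\{1,\dots,n\}$, $D=0$ and $c_k=(\chi_j(k))_{j=1}^m\in\bbC^m$. Then $\norm{c_k}\ge\frac12$, so $\sigma_n\ge\pi e^{-4\pi}$ by \eqref{eq:diag}. On the other hand,
\[
    \gamma\le\sup_{\norm y=1}\sum_{j=1}^m\abs{y_j}\int_0^\infty e^{-t}\Bigl\lvert\sum_k\chi_j(k)e^{ikt}\Bigr\rvert\dx t
    \lesssim\frac{\log(n+1)}{\sqrt m}.
\]
\end{example}

\section{Hankel operators with closed range and pure delays}\label{sec:closed}

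We now drop the assumption that the order is finite. For $\sigma>0$, let $\calM_\sigma$ be the set of $\HS$-valued measures $\nu$ of bounded variation on $(0,\infty)$ such that $\norm{\Gamma_\nu u}\ge\sigma\norm u$ for all $u\perp\ker\Gamma_\nu$. Thus $\Gamma_\nu$ has closed range exactly when $\nu\in\calM_\sigma$ for some $\sigma>0$. By the spectral theorem, the defining condition is equivalent to
\begin{equation}\label{eq:gap}
    \norm{\Gamma_\nu^*\Gamma_\nu u}\ge\sigma\norm{\Gamma_\nu u}
    \qquad\text{for all }u\in L^2(\bbR_+;U).
\end{equation}
We regard the zero measure as coming from a triple of order $0$.

\begin{theorem}\label{thm:measure}
Let $h\in\calM_\sigma$ satisfy $\sum_{t>0}\norm{h(\{t\})}<\sigma$. Then $n=\rank\Gamma_h$ is finite, $\mathrm dh=Ce^{tA}B\dx t$ for a stable minimal triple of order $n$, and
\[
    \sigma\log(n+1)\le40\,\abs h((0,\infty)).
\]
\end{theorem}

The proof studies $h$ at high frequencies. Let $\nu\in\calM_\sigma$, and let $(\omega_j)$ be a real sequence. Since $L^1(\abs\nu)$ is separable, a subsequence of the functions $t\mapsto e^{-i\omega_jt}$ converges weak$^*$ in $L^\infty(\abs\nu)$ to some $\chi$. We call $\chi\nu$ a \emph{limit of $\nu$ along $(\omega_j)$}. Approximating the density of $\nu$ by simple functions shows that, along the subsequence,
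\begin{equation}\label{eq:limit}
    \widehat\nu(\omega+\omega_j)\to\widehat{\chi\nu}(\omega)
    \quad\text{in $\HS$ for every }\omega\in\bbR .
\end{equation}
Part (b) of the next lemma is a form of Kronecker's theorem.

\begin{lemma}\label{lem:limits}
Let $\nu\in\calM_\sigma$.
\begin{enumerate}[\upshape (a)]
\item Every limit of $\nu$ belongs to $\calM_\sigma$.
\item If $\limsup_{\abs\omega\to\infty}\norm{\widehat\nu(\omega)}<\sigma$, then $\Gamma_\nu$ has finite rank $n$, and $\mathrm d\nu=Ce^{tA}B\dx t$ for a stable minimal triple of order $n$.
\item If $\sup_\omega\norm{\widehat\nu(\omega)}<\sigma$, then $\nu=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N_j$ denote multiplication by $e^{-i\omega_jt}$. The Hankel operator of $N_j\nu$ is $N_j\Gamma_\nu N_j$, so it satisfies \eqref{eq:gap}. By \eqref{eq:limit}, Plancherel's theorem and dominated convergence, these uniformly bounded operators converge strongly to $\Gamma_{\chi\nu}$, and their adjoints converge strongly to $\Gamma_{\chi\nu}^*$. Hence \eqref{eq:gap} passes to the limit.

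(b) Let $\kappa_r$ be the Fej\'er kernel with $\widehat{\kappa_r}(\omega)=(1-\abs\omega/r)_+$. The function $\nu*\kappa_r\in L^1(\bbR;\HS)$ is an $L^1$-limit of bounded, compactly supported kernels, whose Hankel operators are Hilbert--Schmidt. So its Hankel operator is compact. For large $r$,
\[
    \norm{\Gamma_\nu-\Gamma_{\nu*\kappa_r}}\le\sup_\omega\,\min\{1,\abs\omega/r\}\norm{\widehat\nu(\omega)}<\sigma .
\]
This compact operator is then bounded below on $(\ker\Gamma_\nu)^\perp$. Therefore $Z=\Rg\Gamma_\nu$ has finite dimension $n$.

The space $Z$ is invariant under the left shift semigroup on $L^2(\bbR_+;Y)$. The restricted semigroup $e^{tA}$ tends to zero, so $A$ is Hurwitz. Elements of $Z$ lie in the domain of the shift generator and are thus continuous. Let $C\colon Z\to Y$ be evaluation at $0$.

For $v\in U$, applying $\Gamma_\nu$ to $\varepsilon^{-1}\mathbf 1_{(0,\varepsilon)}v$ gives the function $t\mapsto\varepsilon^{-1}\nu((t,t+\varepsilon))v$. As $\varepsilon\to0$, it converges to the measure $\nu v$ as a distribution on $(0,\infty)$. Since $Z$ is finite-dimensional, $\nu v$ has a density $Bv\in Z$. The linear map $B$ is bounded because $\norm{Bv}_{L^1}\le\abs\nu((0,\infty))\norm v$. Now $(Bv)(t)=Ce^{tA}Bv$, so $\mathrm d\nu=Ce^{tA}B\dx t$. The triple is minimal because its order equals the rank of its Hankel operator.

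(c) We have $\norm{\Gamma_\nu}<\sigma$, so $\Gamma_\nu=0$, and (b) applies with $n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
\emph{Step 1: The measure $h$ has no atoms.}
Split $h=h_d+h_c$ into its discrete and continuous parts, and write $\mathrm dh_c=a\dx\abs{h_c}$. As in Wiener's theorem, dominated convergence gives
\[
    \frac1{2r}\int_{-r}^r\norm{\widehat{h_c}(\omega)}_{\HS}^2\dx\omega
    =\iint\ip{a(t)}{a(s)}\frac{\sin(r(t-s))}{r(t-s)}\dx\abs{h_c}(t)\dx\abs{h_c}(s)\longrightarrow0
\]
as $r\to\infty$. Hence, for fixed $j\in\bbN$, the function $\eta\mapsto\int_{-j}^j\norm{\widehat{h_c}(\eta+\xi)}^2\dx\xi$ has mean zero on both half-lines. Choose $\eta_j^\pm$ with $\pm\eta_j^\pm\ge j$ at which it is less than $1/j$. Since $\widehat{h_c}$ is uniformly continuous,
\begin{equation}\label{eq:quiet}
    \sup_{\abs\xi\le j}\norm{\widehat{h_c}(\eta_j^\pm+\xi)}\longrightarrow0
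    \qquad(j\to\infty).
\end{equation}
Let $\chi h$ be a limit of $h$ along $(\eta_j^+)$. Then $\chi h_c=0$ by \eqref{eq:quiet}, whereas $\abs\chi=1$ at every atom of $h$. Thus $\sup\norm{\widehat{\chi h}}\le\sum_t\norm{h(\{t\})}<\sigma$. Lemma~\ref{lem:limits}(a) and (c) give $\chi h=0$, and so $h_d=0$.

\emph{Step 2: The closed set $L=\{\omega:\norm{\widehat h(\omega)}\ge\sigma/2\}$ is bounded.}
Suppose not. Put $\eta_j=\eta_j^+$ if $L$ is unbounded above, and $\eta_j=\eta_j^-$ otherwise. For large $j$, let $\omega_j$ be the least element of $L\cap[\eta_j,\infty)$. In both cases $\abs{\omega_j}\to\infty$. By \eqref{eq:quiet} and Step~1, the interval $[\omega_j-j,\omega_j)$ misses $L$ for large $j$. A limit $\nu=\chi h$ of $h$ along $(\omega_j)$ therefore lies in $\calM_\sigma$ and satisfies
\begin{equation}\label{eq:edge}
    \norm{\widehat\nu(0)}\ge\sigma/2,
    \qquad
    \norm{\widehat\nu(\omega)}\le\sigma/2\quad\text{for }\omega<0 .
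\end{equation}

By \eqref{eq:limit}, \eqref{eq:edge} and Lemma~\ref{lem:limits}(a) and (c), every limit of $\nu$ along a sequence tending to $-\infty$ is zero. This means that $e^{-i\omega t}\to0$ weak$^*$ in $L^\infty(\abs\nu)$ as $\omega\to-\infty$. By complex conjugation, the same holds as $\omega\to+\infty$. Hence $\widehat\nu$ vanishes at both ends of the line, and $\nu$ is absolutely continuous by Lemma~\ref{lem:limits}(b).

On the other hand, $\abs{\omega_j}\to\infty$. By the Riemann--Lebesgue lemma, $\chi$ vanishes almost everywhere with respect to the absolutely continuous part of $\abs h$. So $\nu=\chi h$ is singular. Thus $\nu=0$, which contradicts \eqref{eq:edge}.

\emph{Step 3.}
By Step~2, Lemma~\ref{lem:limits}(b) applies to $h$. If $n\ge1$, then $\sigma_n\ge\sigma$, and the estimate follows from Theorem~\ref{thm:lower}.
\end{proof}

For lossless scalar systems, the closed range assumption holds automatically.

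\begin{corollary}\label{cor:inner}
Let $\theta$ be an inner function on the right half-plane. Assume that $\theta$ is the Laplace transform of a finite complex measure $h$ on $\bbR_+$ with $\sum_{t>0}\abs{h(\{t\})}<1$. Then $\theta$ is a finite Blaschke product, and its degree $n$ satisfies
\[
    \abs h(\bbR_+)\ge1+\tfrac1{40}\log(n+1).
\]
In particular, every stable scalar all-pass system of degree $n$ has gain at least $1+\frac1{40}\log(n+1)$.
\end{corollary}

\begin{proof}
Let $H^2$ be the Hardy space of the right half-plane and $H^2_-$ its orthogonal complement in $L^2(i\bbR)$. Multiplication by $\theta$ maps $H^2_-$ unitarily onto $H^2_-\oplus(H^2\ominus\theta H^2)$. Hence $\Gamma_h$ is a partial isometry, and Theorem~\ref{thm:measure} applies with $\sigma=1$ to the restriction of $h$ to $(0,\infty)$. So $\theta$ is a rational inner function of degree $n=\rank\Gamma_h$, and $\abs{h(\{0\})}=\abs{\theta(\infty)}=1$. Finally, the gain of a scalar system is $\abs h(\bbR_+)$.
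\end{proof}

\section{BIBO stability under exact controllability and observability}\label{sec:nodes}

Let $\node$ be a system node. As in \cite{AW,TW}, the following notions presuppose $L^2$-admissibility. That is, each $\Phi_t$ is bounded from $L^2([0,t];U)$ to $X$, and $x\mapsto C\bbT(\cdot)x$ extends to a continuous map $\Psi\colon X\to L^2_{\mathrm{loc}}(\bbR_+;Y)$.

The node is \emph{exactly $L^2$-controllable} in time $\tau$ with cost $K_c>0$ if every $x\in X$ equals $\Phi_\tau u$ for some $u$ with $\norm u_{L^2}\le K_c\norm x$. It is \emph{exactly $L^2$-observable} in time $\tau$ with cost $K_o>0$ if $\norm x\le K_o\norm{\Psi x}_{L^2([0,\tau];Y)}$ for all $x\in X$.

\begin{theorem}\label{thm:main}
Let $U$ be a Hilbert space and $Y=\bbC^m$. Let $\node$ be a BIBO stable system node on $(U,X,Y)$ with gain $\gamma$ and impulse response $h$. Assume that it is exactly $L^2$-controllable and exactly $L^2$-observable in finite time, with costs $K_c$ and $K_o$. Then exactly one of the following holds:
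\begin{enumerate}[\upshape (i)]
\item The space $X$ is infinite-dimensional and $\displaystyle\sum_{t>0}\norm{h(\{t\})}\ge\frac1{K_cK_o}$.
\item The space $X$ is finite-dimensional and $\log(1+\dim X)\le70\sqrt m\,K_cK_o\,\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u\in\mathrm C_c^\infty((0,T);U)$. The output for the input $u(T-\cdot)$ at time $T+t$ can be computed from $h$ or from the state at time $T$. This gives
\begin{equation}\label{eq:factor}
    \Gamma_hu=\Psi\,\Phi_T\bigl(u(T-\cdot)\bigr).
\end{equation}
By admissibility and density, \eqref{eq:factor} holds for all $u\in L^2([0,T];U)$.

By exact controllability, each $\Psi x$ therefore equals $\Gamma_hu$ for some $u$ with $\norm u\le K_c\norm x$. In particular, $\Psi$ is bounded from $X$ to $L^2(\bbR_+;Y)$. By exact observability it is also bounded below, so its range is closed. By \eqref{eq:factor}, this range contains the image under $\Gamma_h$ of a dense subspace. Hence
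\begin{equation}\label{eq:range}
    \Rg\Gamma_h=\Rg\Psi,\qquad\rank\Gamma_h=\dim X,
\end{equation}
and every $y\in\Rg\Gamma_h$ has a preimage of norm at most $K_cK_o\norm y$. Thus the restriction of $h$ to $(0,\infty)$ belongs to $\calM_\sigma$ with $\sigma=1/(K_cK_o)$.

If $\sum_{t>0}\norm{h(\{t\})}<\sigma$, then Theorem~\ref{thm:measure}, Lemma~\ref{lem:impulse} and \eqref{eq:range} give (ii). Otherwise (i) holds, because a finite-dimensional system has $\mathrm dh=Ce^{tA}B\dx t$ on $(0,\infty)$.
\end{proof}

The next consequence can be applied without any knowledge of the impulse response. Its observability assumption is familiar from Schr\"odinger and beam equations \cite{TW}.

\begin{corollary}\label{cor:short}
Let $U$ be a Hilbert space, $Y=\bbC^m$ and $\dim X=\infty$. Assume that $\node$ is exactly $L^2$-controllable in finite time and exactly $L^2$-observable in every time $\varepsilon>0$. Then it is not BIBO stable.
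\end{corollary}

\begin{proof}
Suppose that it is. By Theorem~\ref{thm:main}, there are $t_0>0$ and a unit vector $v\in U$ with $2\delta\coloneqq\norm{h(\{t_0\})v}>0$. Choose $\ell\in(0,t_0)$ such that $\abs h\bigl((t_0-\ell,t_0+\ell)\setminus\{t_0\}\bigr)\le\delta$.

Let $u\in L^2(0,\ell)$ be scalar-valued. On $(t_0-\ell,t_0)$, the function $\Gamma_h(uv)$ differs from $u(t_0-\cdot)h(\{t_0\})v$ by at most $\delta\norm u$ in $L^2$. Hence $\norm{\Gamma_h(uv)}\ge\delta\norm u$. Fix $\varepsilon<\ell/(4\pi em)$. By \eqref{eq:range}, the boundedness of $\Psi$ and exact observability in time $\varepsilon$, there is $c>0$ such that
\begin{equation}\label{eq:short}
    \norm{\Gamma_h(uv)}_{L^2([0,\varepsilon];Y)}\ge c\norm u
    \qquad\text{for all }u\in L^2(0,\ell).
\end{equation}

Let $j\in\bbN$ and $N=mj$. Consider $u(t)=\sin^{2N}(\pi t/\ell)\,p(t)$ on $(0,\ell)$, where $p$ is an $\ell$-periodic trigonometric polynomial of degree at most $N$. These functions form a space of dimension $2N+1$. Their zero extensions belong to $\mathrm C^j(\bbR)$, and Parseval's identity gives $\norm{u^{(j)}}\le(4\pi N/\ell)^j\norm u$.

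The function $y=\Gamma_h(uv)$ is of class $\mathrm C^j$ on $\bbR_+$, with $y^{(j)}=(-1)^j\Gamma_h(u^{(j)}v)$. The conditions $y(0)=\dots=y^{(j-1)}(0)=0$ amount to $mj<2N+1$ linear equations, so they hold for some $u\ne0$. For this $u$, Taylor's formula and Young's inequality give
\[
    \norm y_{L^2([0,\varepsilon];Y)}\le\frac{\varepsilon^j}{j!}\norm{y^{(j)}}_{L^2(\bbR_+;Y)}
    \le\norm{\Gamma_h}\Bigl(\frac{4\pi em\varepsilon}\ell\Bigr)^j\norm u .
\]
This contradicts \eqref{eq:short} for large $j$.
\end{proof}

Case (ii) of Theorem~\ref{thm:main} immediately restricts finite-dimensional approximation schemes. We set the gain equal to $\infty$ for a system that is not BIBO stable.

\begin{corollary}\label{cor:approx}
For each $n$, consider a system \eqref{eq:system} with $n$ states, a Hilbert input space, output space $\bbC^m$ and gain $\gamma_n$. Assume that these systems are exactly $L^2$-controllable and exactly $L^2$-observable in finite time, with costs $K_c$ and $K_o$ independent of $n$. Then
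\[
    \gamma_n\ge\frac{\log(n+1)}{70\sqrt m\,K_cK_o}.
\]
\end{corollary}

The last two examples show that the bound in Theorem~\ref{thm:main}(i) is attained and that the number of outputs must be finite.

\begin{example}[The delay line]
The transport equation on $X=L^2(0,1)$, with input at the inflow boundary and output at the outflow boundary, has $\mathbf G(s)=e^{-s}$ and $h=\delta_1$. It is exactly $L^2$-controllable and exactly $L^2$-observable in time $1$, with $K_c=K_o=\gamma=1$. So equality holds in Theorem~\ref{thm:main}(i). Although this system has gain $1$, every stable all-pass approximation of degree $n$ has gain at least $1+\frac1{40}\log(n+1)$, by Corollary~\ref{cor:inner}.
\end{example}

\begin{example}[One input and infinitely many outputs]
Let $U=\bbC$ and $X=Y=\ell^2(\bbZ)$. Take $A=\diag(-1+ik)_{k\in\bbZ}$, $B=(1)_{k\in\bbZ}\in X_{-1}$, $C=\mathrm{id}$ and $\mathbf G(s)=(s-A_{-1})^{-1}B$, so that the output is the state. By Parseval's identity, $\Phi_{2\pi}$ is an isomorphism from $L^2(0,2\pi)$ onto $X$. Since $\norm{\bbT(t)x}=e^{-t}\norm x$, the node is exactly $L^2$-observable in every time. Splitting the past into intervals of length $2\pi$ gives $\norm{x(t)}\lesssim\sup_{[0,t]}\abs u$, so the node is BIBO stable. Thus Corollary~\ref{cor:short} fails for infinite-dimensional output spaces, even with a single input.
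\end{example}

\begin{thebibliography}{99}

\bibitem{AN} P.~Apkarian and D.~Noll, \emph{Minimizing transients via the Kreiss system norm}, arXiv:2309.04718.

\bibitem{AW} S.~Arora and A.~A.~Wierzba, \emph{BIBO stability in infinite dimensions: extensions and limitations of finite-dimensional theory}, arXiv:2610.27138.

\bibitem{BD} S.~Boyd and J.~Doyle, \emph{Comparison of peak and RMS gains for discrete-time systems}, Systems Control Lett. \textbf{9} (1987).

\bibitem{GCP} K.~Glover, R.~F.~Curtain and J.~R.~Partington, \emph{Realisation and approximation of linear infinite-dimensional systems with error bounds}, SIAM J. Control Optim. \textbf{26} (1988).

\bibitem{Hel} H.~Helson, \emph{Note on harmonic functions}, Proc. Amer. Math. Soc. \textbf{4} (1953).

\bibitem{Hen} W.~Hensgen, \emph{A simple proof of Singer's representation theorem}, Proc. Amer. Math. Soc. \textbf{124} (1996).

\bibitem{HL} S.~Hudson and M.~Leckband, \emph{Hardy's inequality and fractal measures}, J. Funct. Anal. \textbf{108} (1992).

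\bibitem{JKS} P.~Jaming, K.~Kellay and C.~Saba, \emph{The Littlewood problem and non-harmonic Fourier series}, arXiv:2303.10919.

\bibitem{Kon} S.~V.~Konyagin, \emph{On a problem of Littlewood}, Izv. Akad. Nauk SSSR Ser. Mat. \textbf{45} (1981).

\bibitem{MPS} O.~C.~McGehee, L.~Pigno and B.~Smith, \emph{Hardy's inequality and the $L^1$ norm of exponential sums}, Ann. of Math. (2) \textbf{113} (1981).

\bibitem{Naz} F.~L.~Nazarov, \emph{On a proof of the Littlewood conjecture by McGehee, Pigno and Smith}, Algebra i Analiz \textbf{7} (1995).

\bibitem{Par} J.~R.~Partington, \emph{An Introduction to Hankel Operators}, Cambridge University Press, 1988.

\bibitem{RW} L.~T.~Ramsey and B.~B.~Wells, \emph{Fourier--Stieltjes transforms of strongly continuous measures}, Michigan Math. J. \textbf{24} (1977).

\bibitem{Rud} W.~Rudin, \emph{Fourier Analysis on Groups}, Interscience, 1962.

\bibitem{SW} F.~L.~Schwenninger and A.~A.~Wierzba, \emph{BIBO stability of 1-D hyperbolic boundary control systems}, arXiv:2410.12697.

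\bibitem{SWZ} F.~L.~Schwenninger, A.~A.~Wierzba and H.~Zwart, \emph{On BIBO stability of infinite-dimensional linear state-space systems}, SIAM J. Control Optim. \textbf{62} (2024); arXiv:2303.18148.

\bibitem{Sta} O.~Staffans, \emph{Well-Posed Linear Systems}, Cambridge University Press, 2005.

\bibitem{TW} M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\end{thebibliography}

\end{document}
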